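# The Dvoretzky–Kiefer–Wolfowitz–Massart Inequality under Heterogeneous Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Massart's inequality bounds by $2e^{-2n\lambda^2}$ the probability that the empirical CDF of $n$ i.i.d. observations deviates from its mean by more than $\lambda$. For independent observations with different distributions, the available bound rests on a 1981 theorem of Bretagnolle and is larger by a factor $e$. We remove this factor: there is an absolute constant $n_0$ such that Massart's bound holds for all $n\ge n_0$, all $\lambda>0$, and all choices of the $n$ distributions. The proof rests on a comparison valid at every sample size. Any distribution-free confidence band, after a deterministic recentering, retains its full i.i.d. coverage under arbitrary independent sampling. For every $n$, this yields a $95\%$ band that is $2.6\%$ wider than Massart's, against $12.7\%$ previously. We obtain the comparison by exchanging a fixed number of replacements for Bernoulli replacement, one observation at a time.

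## 1 Introduction

Confidence bands for a distribution function are used in goodness-of-fit testing, quantile inference, and the calibration of prediction sets. The observations behind them are often independent but not identically distributed, as in stratified surveys, fixed designs, and samples with a fixed number of outliers. Let $X_1,\dots,X_n$ be independent with CDFs $F_1,\dots,F_n$, and put

$$
\widehat F_n(x):=\frac1n\sum_{i=1}^n\mathbf 1\{X_i\le x\},\qquad \bar F:=\frac1n\sum_{i=1}^nF_i,\qquad D_n:=\|\widehat F_n-\bar F\|_\infty .
$$

When the $F_i$ coincide, the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), with the sharp constant of Massart (1990), states that

$$
\mathbb P(D_n>\lambda)\le 2e^{-2n\lambda^2},\qquad \lambda>0. \tag{1}
$$

At a single point $x$, the corresponding bound is Hoeffding's inequality, which does not require a common distribution. For the supremum, the best general bound we know is $2e\cdot e^{-2n\lambda^2}$. To our knowledge, it has remained open whether the extra factor is needed.

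Our question arises from the fixed-count case in the analysis of split conformal prediction under Huber contamination by Zhang, Zhang and He (2026). They generate contamination by Bernoulli replacement, so that the sample is i.i.d. from a mixture. The error then splits into an i.i.d. sampling term and a deterministic bias, both controlled uniformly over the contaminating law. They also observe that a fixed number of replacements is the Bernoulli scheme conditioned on its count. We regard a heterogeneous sample as the result of successive single replacements, and our bound has a similar two-term form. We obtain three results.

- **The sharp constant.** Inequality (1) holds for arbitrary $F_1,\dots,F_n$ and all $\lambda>0$ once $n$ exceeds an absolute constant $n_0$ (Theorem 4.2). We do not compute $n_0$, and we do not prove (1) for $n<n_0$.

- **A comparison at every sample size.** Every distribution-free band can be recentered, without knowledge of the $F_i$, so that heterogeneity costs no coverage (Theorem 4.1). In particular, for all $n\ge1$ and $\gamma\in(0,1)$,
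$$
\mathbb P\left(D_n>\frac{1-\gamma/2}{1-\gamma}\sqrt{\frac{\log(2/\gamma)}{2n}}\right)\le\gamma. \tag{2}
$$

- **Kuiper's statistic.** For every $n$, the range of $\widehat F_n-\bar F$ is stochastically dominated by its i.i.d. counterpart plus $2/n$ (Proposition 4.2).

## 2 Related Work

**Empirical processes of heterogeneous samples.** Hoeffding (1956) showed that, among sums of $n$ independent Bernoulli variables with a given mean, the binomial has the heaviest tails at distance at least one from the mean. The work closest to ours is Bretagnolle (1981), who compared heterogeneous and i.i.d. Kolmogorov–Smirnov statistics through increasing convex functions; see Shorack and Wellner (1986, Chapter 25). Passing from that comparison to a tail bound costs the factor $e$. For Gaussian limits, Anderson's (1955) inequality shows that heterogeneity can only reduce the two-sided tail. A limit statement does not give (1), which is nearly tight in the tails and must hold for all $\lambda$ at once.

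Weighted empirical processes of heterogeneous samples were studied by van Zuijlen (1978) and Marcus and Zinn (1984). For the linear boundary of the Simes test, Barber and Samworth (2025) bound the heterogeneous error at nominal level $\alpha$ by $\alpha+2\alpha^2$. The proofs of (1) by Massart (1990) and Reeve (2024) use, respectively, an exact formula and a martingale that rely on a common distribution. For their fixed-count scheme, Zhang, Zhang and He (2026, Appendix E) replace (1) by Hoeffding's inequality at two thresholds, which suffices for a single quantile.

**Mixed volumes and capacity.** Stanley and Pitman (2002) expressed boundary-crossing probabilities of uniform order statistics as volumes of polytopes. Postnikov (2009) developed the relation between mixed volumes of coordinate simplices and matchings. Gurvits (2009) extended the van der Waerden permanent inequality to mixed volumes. Our Lemmas 4.1 and 4.2 are his induction, written as a statement about replacement sampling. The use of Jensen's inequality that follows is the easy half of the duality between capacity and entropy (Singh and Vishnoi, 2014). What we add is the application to heterogeneous empirical processes, the recentering that makes the capacity bound lossless, and the estimates leading to (1).

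## 3 Preliminaries and Setups

### 3.1 Preliminaries on Distribution-Free Bands

Let $U=(U_1,\dots,U_n)$ be i.i.d. uniform on $[0,1]$, with empirical CDF $G_n$. Write

$$
Z_n(t):=G_n(t)-t,\qquad D_n^\pm:=\sup_{t\in[0,1]}\pm Z_n(t),\qquad D_n^0:=\max\{D_n^+,D_n^-\}.
$$

**Definition 3.1 (Matching events and bands).** The *matching event* with Borel windows $W_1,\dots,W_n\subseteq[0,1]$ is the set of $u\in[0,1]^n$ for which some permutation $\sigma$ satisfies $u_{\sigma(k)}\in W_k$ for all $k$. Given nondecreasing sequences $(a_k)$ and $(b_k)$ in $[0,1]$, the associated *band* is

$$
K(a,b):=\{u\in[0,1]^n: a_k\le u_{(k)}\le b_k\text{ for all }k\}.
$$

A band is the matching event with $W_k=[a_k,b_k]$. Indeed, in any matching the points assigned to $W_1,\dots,W_k$ are at most $b_k$, and those assigned to $W_k,\dots,W_n$ are at least $a_k$. The event $\{D_n^0\le\lambda\}$ is the band with

$$
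a_k=\max\{0,\ k/n-\lambda\},\qquad b_k=\min\{1,\ (k-1)/n+\lambda\}. \tag{3}
$$

### 3.2 Heterogeneous Sampling and Bernoulli Replacement

Take i.i.d. uniform variables $\xi_i$, independent of the sample, and set

$$
V_i:=\bar F(X_i-)+\xi_i\bigl(\bar F(X_i)-\bar F(X_i-)\bigr).
$$

Applied to a draw from $\bar F$, this transformation gives a uniform variable from which $\bar F^{-1}$ recovers the draw almost surely (Rüschendorf, 2009). Hence the $V_i$ are independent, and their laws $P_i$ have densities $f_i$ with

$$
\frac1n\sum_{i=1}^n f_i=1\quad\text{on }[0,1]. \tag{4}
$$

Moreover, almost surely $\mathbf 1\{X_i\le x\}=\mathbf 1\{V_i\le\bar F(x)\}$ for all $x$. It therefore suffices to study $V=(V_1,\dots,V_n)$, and no continuity of the $F_i$ is needed.

By (4), $U$ can be generated by drawing $n$ independent uniform labels from $\{1,\dots,n\}$ and sampling from the corresponding $P_i$. Up to order, $V$ is this sample conditioned on each label appearing once. That event has probability $n!/n^n$, so bounding the conditional probability directly loses an exponential factor.

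## 4 Coverage Analysis Under Heterogeneity

### 4.1 Finite-Sample Comparison with I.I.D. Sampling

We will separate the half-width of the band into two terms:

$$
\mathbb P\Bigl(D_n>\underbrace{\lambda}_{\text{i.i.d. sampling error}}+\underbrace{\beta_n(\lambda)}_{\text{recentering error}}\Bigr)\le\mathbb P(D_n^0>\lambda). \tag{5}
$$

Here, whenever $\mathbb P(D_n^0\le\lambda)>0$,

$$
\beta_n(\lambda):=\sup_{t\in[0,1]}\bigl|\mathbb E[Z_n(t)\mid D_n^0\le\lambda]\bigr|.
$$

Neither term depends on the $F_i$. All proofs are in Appendix B.

#### 4.1.1 From Fixed Counts to Bernoulli Replacement

Fix a matching event $K$. For finite measures $A_1,\dots,A_n$ on $[0,1]$, let

$$
M(A_1,\dots,A_n):=(A_1\otimes\cdots\otimes A_n)(K).
$$

This function is symmetric and multilinear. We write $A[j]$ for $j$ copies of $A$.

**Lemma 4.1 (One replacement versus Bernoulli replacement).** *Let $2\le k\le n$, let $P,Q$ be finite measures, and let $\mathbf A$ be a list of $n-k$ finite measures. Then*

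$$
M\bigl(Q,P[k-1],\mathbf A\bigr)\ \ge\ \inf_{z>0}\ \frac1z\,M\Bigl(\bigl((1-\tfrac1k)P+\tfrac zkQ\bigr)[k],\ \mathbf A\Bigr).
$$

On the left, exactly one of $k$ observations is replaced by a draw from $Q$. At $z=1$, the expression on the right describes Huber contamination at level $1/k$. Fixing the count thus costs at most a reweighting of the contaminating component. Iterating the lemma pools all the observations.

**Lemma 4.2 (Reduction to a reweighted i.i.d. sample).** *Let $\mathcal W$ be the class of Borel functions $w$ on $[0,1]$ that are bounded above and away from zero and satisfy $\int_0^1\log w=0$. For every matching event $K$,*

$$
\mathbb P(V\in K)\ \ge\ \inf_{w\in\mathcal W}\int_K\prod_{j=1}^nw(u_j)\,du .
$$

#### 4.1.2 Recentering Error

A reweighting can lower the right-hand side below $\mathbb P(U\in K)$ only if conditioning on $K$ distorts the law of a single observation. We undo this distortion by moving the band.

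**Theorem 4.1 (Coverage of recentered bands).** *Let $K_0=K(a,b)$ be a band with $\mathbb P(U\in K_0)>0$, and define*

$$
T(t):=\mathbb E[G_n(t)\mid U\in K_0].
$$

*For every $n\ge1$ and all independent $V_1,\dots,V_n$ satisfying (4),*

$$
\mathbb P\bigl(T(a_k)\le V_{(k)}\le T(b_k)\text{ for all }k\bigr)\ \ge\ \mathbb P(U\in K_0).
$$

*In particular, (5) holds whenever $\mathbb P(D_n^0\le\lambda)>0$.*

The theorem covers bands of any shape, including one-sided and Berk–Jones bands. If $K_0$ has i.i.d. coverage $1-\gamma$, then the uniform law is a $\gamma$-contamination of $T$. The recentering error is therefore a contamination bias, and it carries the usual factor $\gamma/(1-\gamma)$. For the band (3), the contributions of the two boundaries also nearly cancel.

**Lemma 4.3 (Size of the recentering error).** *Write $s:=\sqrt n\,\lambda$ and $p:=e^{-2s^2}$.*

*(a) For every $n\ge1$, if $p<1/2$, then $\beta_n(\lambda)\le \lambda p/(1-2p)$.*

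*(b) There are absolute constants $C_1,n_1$ such that, for $n\ge n_1$ and $s\ge1/2$, we have $\mathbb P(D_n^0\le\lambda)>0$ and*

$$
n\beta_n(\lambda)\le C_1\bigl(e^{-s^2}\log n+n^{-1}\bigr).
$$

Combining (5), part (a) with $p=\gamma/2$, and Massart's inequality for $D_n^0$ gives an explicit band.

**Corollary 4.1 (A band for every sample size).** *Inequality (2) holds for all $n\ge1$, $\gamma\in(0,1)$, and $F_1,\dots,F_n$.*

#### 4.1.3 The Sharp Deviation Bound

To reach (1), we absorb the recentering error into the gap between $\mathbb P(D_n^0>\lambda)$ and Massart's bound. At moderate levels, the gap comes from samples that cross both boundaries. In the tail, it comes from the following estimate. It is a uniform version of the first correction to Smirnov's limit law, and we prove it by Massart's comparison of a sum with an integral.

**Lemma 4.4 (One-sided tail gap).** *There is an absolute constant $n_2$ such that, for $n\ge n_2$ and $\lambda\in(0,1)$ with $e^{-2n\lambda^2}\le n^{-1/20}$,*

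$$
\mathbb P(D_n^+>\lambda)\le\exp(-2n\lambda^2-\lambda/5).
$$

**Theorem 4.2 (Massart's inequality under heterogeneous sampling).** *There is an absolute constant $n_0$ such that, for all $n\ge n_0$, all independent real random variables $X_1,\dots,X_n$, and all $\lambda>0$,*

$$
\mathbb P\Bigl(\sup_{x\in\mathbb R}|\widehat F_n(x)-\bar F(x)|>\lambda\Bigr)\le2e^{-2n\lambda^2}.
$$

**Remark 4.1 (Stratified calibration).** Suppose the $X_i$ are calibration scores from a stratified or fixed-count design, and an independent test score has CDF $\bar F$. For $n\ge n_0$, with probability at least $1-\gamma$, every threshold $X_{(k)}$ has conditional coverage at least $k/n-\sqrt{\log(2/\gamma)/(2n)}$. The rank $k$ may therefore be chosen after seeing the scores.

### 4.2 Sharpness

The constant $2$ cannot be lowered for any $n_0$, because Kolmogorov's limiting tail is asymptotic to $2e^{-2s^2}$. Two natural strengthenings of our results are also false.

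**Proposition 4.1 (Limits of the comparison).**

*(a) The term $\beta_n$ cannot be dropped from (5). For each $n\ge2$ and $\lambda=3/(4n)$, there are $F_1,\dots,F_n$ with $\mathbb P(D_n>\lambda)=1>\mathbb P(D_n^0>\lambda)$.*

*(b) The one-sided bound with constant one does not hold at all levels. For each $n\ge3$ and $\lambda=1/(2n)$, there are $F_1,\dots,F_n$ with $\mathbb P(\sup_x(\widehat F_n-\bar F)(x)>\lambda)>e^{-2n\lambda^2}$.*

### 4.3 Kuiper-Specific Analysis

For events with a rotational symmetry, recentering is unnecessary. Define Kuiper's statistic and its i.i.d. counterpart by

$$
R_n:=\sup_x(\widehat F_n-\bar F)(x)-\inf_x(\widehat F_n-\bar F)(x),\qquad R_n^0:=D_n^++D_n^-.
$$

**Proposition 4.2 (Domination of Kuiper's statistic).** *For all $n\ge1$, $\lambda\ge0$, and $F_1,\dots,F_n$,*

$$
\mathbb P(R_n>\lambda+2/n)\le\mathbb P(R_n^0>\lambda).
$$

## 5 Numerical Comparison

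The table gives the half-width of each band divided by Massart's i.i.d. half-width $\sqrt{\log(2/\gamma)/(2n)}$. The entries are evaluated from the closed-form bounds.

| Failure probability $\gamma$ | 0.1 | 0.05 | 0.01 | 0.001 |
|---|---|---|---|---|
| Bound with constant $2e$, all $n$ | 1.155 | 1.127 | 1.090 | 1.064 |
| Corollary 4.1, all $n$ | 1.056 | 1.026 | 1.005 | 1.001 |
| Theorem 4.2, $n\ge n_0$ | 1 | 1 | 1 | 1 |

## 6 Conclusion and Future Work

A deterministic recentering makes every distribution-free band valid for arbitrary independent observations. For the Kolmogorov–Smirnov band, the recentering is small enough to preserve Massart's constant for all but finitely many sample sizes. Our estimates would give a very large $n_0$. We conjecture that $n_0=1$ is admissible, and sharper explicit bounds on $\beta_n$ are one route to proving this.

## A Notation and Cited Results

Throughout, $s=\sqrt n\,\lambda$ and $p=e^{-2s^2}$. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants and absolute implied constants. "For large $n$" means for $n$ above an absolute constant. We use the following published results.

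**(F1) Mixed volumes** (Schneider, 2014, Sections 5.1 and 7.3). The mixed volume $\mathrm{MV}(L_1,\dots,L_n)$ of compact convex sets in $\mathbb R^n$ is symmetric, continuous, monotone under inclusion, and linear in each argument under nonnegative Minkowski combinations. It satisfies $\mathrm{MV}(L[n])=\mathrm{vol}(L)$ and $\mathrm{MV}([0,e_1],\dots,[0,e_n])=1/n!$. It is positive if all the sets have interior points. It vanishes if some $j$ of the sets lie in a common subspace of dimension less than $j$. The Alexandrov–Fenchel inequality states that, for any list $\mathbf L$ of $n-2$ further sets,

$$
\mathrm{MV}(L_1,L_2,\mathbf L)^2\ge\mathrm{MV}(L_1,L_1,\mathbf L)\,\mathrm{MV}(L_2,L_2,\mathbf L).
$$

**(F2) I.i.d. tails** (Massart, 1990). We have $\mathbb P(D_n^0>\lambda)\le2p$. If $p\le1/2$, then $\mathbb P(D_n^\pm>\lambda)\le p$. The variables $D_n^+$ and $D_n^-$ have the same law.

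**(F3) Exact one-sided law** (Birnbaum and Tingey, 1951). For $0<\lambda<1$,

$$
\mathbb P(D_n^+>\lambda)=\sum_{j=0}^{\lfloor n(1-\lambda)\rfloor}\pi_j,\qquad \pi_j:=\lambda\binom nj\Bigl(\lambda+\frac jn\Bigr)^{j-1}\Bigl(1-\lambda-\frac jn\Bigr)^{n-j}.
$$

**(F4) Strong approximation** (Komlós, Major and Tusnády, 1975). There is an absolute constant $C_0$ such that, for each $n\ge2$, $U$ can be coupled with a Brownian bridge $B$ so that

$$
\mathbb P\bigl(\|\sqrt nZ_n-B\|_\infty>\varepsilon_n\bigr)\le n^{-4},\qquad\varepsilon_n:=C_0n^{-1/2}\log n.
$$

**(F5) Brownian bridge** (Shorack and Wellner, 1986, Chapter 2). For $s>0$,

$$
\mathbb P(\sup B>s)=p,\qquad\mathbb P(\|B\|_\infty>s)=2\sum_{j\ge1}(-1)^{j-1}p^{j^2}<1.
$$

Multiplying the Brownian first-passage density at level $s$ by the bridge likelihood ratio gives the bridge's first-passage density

$$
\varphi_s(v):=\frac{s}{\sqrt{2\pi}}\,v^{-3/2}(1-v)^{-1/2}\exp\Bigl(-\frac{s^2}{2v(1-v)}\Bigr).
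$$

In particular, $\int_0^1\varphi_s=p$.

## B Proofs

### B.1 Proofs of Lemmas for Theorem 4.1

**Proof of Lemma 4.1.**

*Step 1: representation by mixed volumes.* For $u\in[0,1]$, let $S(u):=\{l:u\in W_l\}$. For $S\subseteq\{1,\dots,n\}$, let $\Delta_S:=\operatorname{conv}(\{0\}\cup\{e_l:l\in S\})$. We claim that

$$
n!\,\mathrm{MV}(\Delta_{S(u_1)},\dots,\Delta_{S(u_n)})=\mathbf 1_K(u_1,\dots,u_n). \tag{6}
$$

Each $\Delta_S$ lies in the standard simplex, which has volume $1/n!$, so the left side is at most one. If a matching exists, the simplices contain the segments $[0,e_1],\dots,[0,e_n]$ in some order, and the left side is at least one. If none exists, Hall's theorem gives an index set $I$ with $|\bigcup_{i\in I}S(u_i)|<|I|$. The corresponding simplices lie in a subspace of dimension less than $|I|$, and the mixed volume vanishes. This proves (6).

For a finite measure $A$, define the Minkowski combination $\Delta(A):=\sum_SA(\{u:S(u)=S\})\,\Delta_S$. Integrating (6) and using multilinearity gives

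$$
M(A_1,\dots,A_n)=n!\,\mathrm{MV}(\Delta(A_1),\dots,\Delta(A_n)).
$$

*Step 2: log-concavity in the replacement count.* Put $g_j:=M(Q[j],P[k-j],\mathbf A)$ for $0\le j\le k$. Add a ball of radius $\eta>0$ to each convex set in the representation above. By (F1), the resulting sequence is positive and log-concave, so its successive ratios are nonincreasing. Multiplying the first $j$ ratios, clearing denominators, and letting $\eta\downarrow0$ yields

$$
g_0^{\,j-1}g_j\le g_1^{\,j},\qquad 2\le j\le k. \tag{7}
$$

*Step 3: choice of the weight.* Let $J\sim\operatorname{Binomial}(k,1/k)$. By multilinearity, the assertion of the lemma is

$$
\inf_{z>0}\mathbb E[g_Jz^{J-1}]\le g_1.
$$

If $g_0=0$, the expectation tends to $g_1\mathbb P(J=1)$ as $z\downarrow0$. If $g_0>0$ and $g_1=0$, then (7) gives $g_j=0$ for all $j\ge1$, and the expectation tends to zero as $z\to\infty$. Otherwise, take $z=g_0/g_1$. Then $g_jz^{j-1}=g_1$ for $j=0,1$, and $g_jz^{j-1}\le g_1$ for $j\ge2$ by (7). ∎

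**Proof of Lemma 4.2.** For positive $z_1,\dots,z_k$, let $H_k:=k^{-1}\sum_{i\le k}z_iP_i$, and define

$$
c_k:=\inf_{z_1,\dots,z_k>0}\frac{M(H_k[k],P_{k+1},\dots,P_n)}{z_1\cdots z_k}.
$$

Then $c_1=\mathbb P(V\in K)$. For $k\ge2$ we have $H_k=(1-\frac1k)H_{k-1}+\frac{z_k}kP_k$. Lemma 4.1 with $P=H_{k-1}$ and $Q=P_k$ therefore gives $c_k\le c_{k-1}$. Hence $\mathbb P(V\in K)\ge c_n$.

Fix $z_1,\dots,z_n>0$. By (4), the density $h=n^{-1}\sum_iz_if_i$ of $H_n$ is, at each point, a convex combination of the $z_i$. It is thus bounded above and away from zero. Concavity of the logarithm gives

$$
n\int_0^1\log h\ \ge\ \sum_{i=1}^n\int_0^1f_i\log z_i=\log(z_1\cdots z_n).
$$

Consequently, $w:=h\exp(-\int\log h)$ belongs to $\mathcal W$ and satisfies

$$
\frac{M(H_n[n])}{z_1\cdots z_n}\ \ge\ \int_K\prod_jw(u_j)\,du.
$$

Taking the infimum over the $z_i$ completes the proof. ∎

### B.2 Proof of Theorem 4.1

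Let $q:=\mathbb P(U\in K_0)$. Since $K_0$ is symmetric, each $U_j$ has CDF $T$ conditionally on $U\in K_0$. This law has a density $\tau\le1/q$. In particular, $T$ is continuous and pushes $\tau(u)\,du$ forward to Lebesgue measure on $[0,1]$.

Let $K$ be the band with endpoints $T(a_k),T(b_k)$. Since $T$ is nondecreasing, it maps $K_0$ into $K$ when applied coordinatewise. For $w\in\mathcal W$, it follows that

$$
\begin{aligned}
\int_K\prod_jw(v_j)\,dv
&\ge\int_{K_0}\prod_jw(T(u_j))\,\tau(u_j)\,du\\
&=q\,\mathbb E\Bigl[\prod_jw(T(U_j))\,\tau(U_j)\Bigm|U\in K_0\Bigr]\\
&\ge q\exp\Bigl(n\int_0^1\tau\,\log (w\circ T)+n\int_0^1\tau\log\tau\Bigr).
\end{aligned}
$$

The last step is Jensen's inequality. It applies because $\tau(U_j)>0$ almost surely under the conditioning, and both $\log w$ and $\tau\log\tau$ are bounded.

The first integral in the exponent equals $\int_0^1\log w=0$. The second is a relative entropy and is nonnegative. Lemma 4.2 now gives $\mathbb P(V\in K)\ge q$.

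For the band (3), we have $\sup_t|T(t)-t|=\beta_n(\lambda)$. Thus $V\in K$ implies

$$
\frac kn-\lambda-\beta_n(\lambda)\le V_{(k)}\le\frac{k-1}n+\lambda+\beta_n(\lambda)\qquad\text{for all }k.
$$

By Section 3.2, this implies $D_n\le\lambda+\beta_n(\lambda)$ almost surely, which proves (5). ∎

### B.3 Proofs of Lemmas for Theorem 4.2

**Proof of Lemma 4.3.** Let $q:=\mathbb P(D_n^0\le\lambda)$. Since $\mathbb EZ_n(t)=0$, whenever $q>0$ we have

$$
q\,\beta_n(\lambda)=\sup_t\bigl|\mathbb E[Z_n(t);\,D_n^0>\lambda]\bigr|. \tag{8}
$$

*Part (a).* Let $E_\pm:=\{D_n^\pm>\lambda\}$. The variable $Z_n(t)$ is nonincreasing in each $U_j$, and $\mathbf 1_{E_-}$ is nondecreasing. Harris's inequality gives $\mathbb E[Z_n(t);E_-]\le0$.

Hoeffding's lemma gives $\mathbb Ee^{\theta Z_n(t)}\le e^{\theta^2/(8n)}$. For an event $E$ of probability $r>0$ and any $\theta>0$, Jensen's inequality then gives

$$
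\theta\,\mathbb E[Z_n(t)\mid E]\le\log(1/r)+\theta^2/(8n).
$$

Optimizing over $\theta$ yields $\mathbb E[Z_n(t);E]\le r\sqrt{\log(1/r)/(2n)}$. This bound is increasing in $r$ on $(0,1/2]$, and $\mathbb P(E_+\setminus E_-)\le p$ by (F2). Therefore

$$
\mathbb E[Z_n(t);E_+\cup E_-]\le\mathbb E[Z_n(t);E_+\setminus E_-]\le p\lambda.
$$

The same argument, with $E_+$ and $E_-$ exchanged, applies to $-Z_n(t)$. Since $q\ge1-2p$, part (a) follows from (8).

*Part (b).* For $s\ge1/2$ and large $n$, (F4) and (F5) give $q\ge\mathbb P(\|B\|_\infty\le1/4)-n^{-4}\ge1/C$. If $s^2\ge\log n$, then (8) and (F2) give $q\beta_n(\lambda)\le2p\le2n^{-2}$, which suffices.

Suppose that $s^2<\log n$, and write $Y:=\sqrt nZ_n$. For large $n$, we have $\varepsilon_n\le1/4$ and $s\varepsilon_n\le1$. On the event $\|Y-B\|_\infty\le\varepsilon_n$,

$$
\bigl|Y(t)\mathbf 1\{\|Y\|_\infty>s\}-B(t)\mathbf 1\{\|B\|_\infty>s\}\bigr|
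\le\varepsilon_n\mathbf 1\{\|Y\|_\infty>s\}+(s+\varepsilon_n)\mathbf 1\bigl\{|\|B\|_\infty-s|\le\varepsilon_n\bigr\}.
$$

Both $Y(t)$ and $B(t)$ are centered with variance at most $1/4$. By Cauchy–Schwarz, the complementary event contributes at most $n^{-2}$ to the expectation of the left side.

The variables $\sup B$ and $\sup(-B)$ have density $4ye^{-2y^2}$, which is at most $8e^4sp$ for $|y-s|\le\varepsilon_n$. Hence

$$
\mathbb P\bigl(|\|B\|_\infty-s|\le\varepsilon_n\bigr)\le Csp\,\varepsilon_n.
$$

Finally, $\mathbb E[B(t);\|B\|_\infty>s]=0$, because $B$ and $-B$ have the same law. Combining these facts with (8) and (F2) gives

$$
\sqrt n\,q\,\beta_n(\lambda)\le C(1+s^2)e^{-2s^2}\varepsilon_n+n^{-2}\le Ce^{-s^2}\varepsilon_n+n^{-2}.
$$

Multiplying by $\sqrt n/q$ proves part (b). ∎

**Proof of Lemma 4.4.** The hypothesis says that $s^2\ge(\log n)/40$, so $s\ge1$ for large $n$.

*Step 1: bounds on each term.* The sum in (F3) has at most $n$ terms. With $u=j/n$,

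$$
\pi_j=\frac{\lambda}{u+\lambda}\binom nju^j(1-u)^{n-j}\,e^{-n\kappa},\qquad
\kappa:=\int_0^\lambda\frac{y\,dy}{(u+y)(1-u-y)}. \tag{9}
$$

Here $\kappa$ is the relative entropy of $\operatorname{Bernoulli}(u)$ with respect to $\operatorname{Bernoulli}(u+\lambda)$. In particular, $\pi_j\le e^{-n\kappa}$.

Let $\zeta-u$ have density $2y/\lambda^2$ on $[0,\lambda]$. Then $\zeta$ has mean $v_j:=u+2\lambda/3$ and variance $\lambda^2/18$, and

$$
\kappa=\frac{\lambda^2}2\,\mathbb E\,\frac1{\zeta(1-\zeta)}.
$$

The function $1/(x(1-x))$ is convex on $(0,1)$ and is at least $4+16(x-\frac12)^2$. Therefore

$$
n\kappa\ge\frac{s^2}{2v_j(1-v_j)},\qquad\kappa\ge2\lambda^2+\frac49\lambda^4. \tag{10}
$$

*Step 2: large $\lambda$.* If $\lambda\ge n^{-1/5}$, the second bound in (10) gives, for large $n$,

$$
\sum_j\pi_j\le np\exp(-4n^{1/5}/9)\le pe^{-1/5}\le pe^{-\lambda/5}.
$$

*Step 3: small $\lambda$.* Suppose that $\lambda<n^{-1/5}$, and let $I:=[1/200,199/200]$. If $v_j\notin I$, the first bound in (10) gives $\pi_j\le e^{-100s^2}=p^{50}$. These terms sum to at most

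$$
np^{50}\le p\,n^{1-49/20}\le p/n\le p\lambda^2.
$$

If $v=v_j\in I$, then $0<j<n$ for large $n$. Stirling's bounds give $\binom nju^j(1-u)^{n-j}\le(2\pi nu(1-u))^{-1/2}$. By (9) and (10),

$$
\pi_j\le\frac{\varphi_s(v)}n\Bigl(1+\frac\lambda{3v}\Bigr)^{-1}\Bigl(1-\frac{2\lambda}{3v}\Bigr)^{-1/2}\Bigl(1+\frac{2\lambda}{3(1-v)}\Bigr)^{-1/2}.
$$

Uniformly on $I$, the product of the last three factors is

$$
1-\frac{\lambda}{3(1-v)}+O(\lambda^2)\le1-\frac\lambda3+C\lambda^2.
$$

On a fixed neighborhood of $I$ we have $|(\log\varphi_s)'|\le Cs^2$. Since $s^2/n=\lambda^2$,

$$
\frac{\varphi_s(v_j)}n\le e^{C\lambda^2}\int_{v_j}^{v_j+1/n}\varphi_s.
$$

These intervals have disjoint interiors, and $\int_0^1\varphi_s=p$. Summing over all $j$ gives

$$
\mathbb P(D_n^+>\lambda)\le p\,(1-\lambda/3+C\lambda^2).
$$

Since $\lambda<n^{-1/5}$, this is at most $pe^{-\lambda/5}$ for large $n$. ∎

### B.4 Proof of Theorem 4.2

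The assertion is trivial if $\lambda\ge1$ or $p\ge1/2$. Assume that $\lambda<1$ and $p<1/2$, so that $s>0.58$.

*Case 1: $p\ge n^{-1/10}$.* Set $\lambda':=\lambda-2C_1(\log n)/n$. For large $n$ we have $\sqrt n\lambda'\ge1/2$, and Lemma 4.3(b) gives $\lambda'+\beta_n(\lambda')\le\lambda$. By (5) and (F4),

$$
\mathbb P(D_n>\lambda)\le\mathbb P(D_n^0>\lambda')\le\mathbb P\Bigl(\|B\|_\infty>s-\frac{C\log n}{\sqrt n}\Bigr)+n^{-4}.
$$

The variables $\sup(\pm B)$ have a bounded density, so the right side is at most $\mathbb P(\|B\|_\infty>s)+Cn^{-1/2}\log n$. The alternating series in (F5) gives

$$
\mathbb P(\|B\|_\infty>s)\le2p-2p^4+2p^9\le2p-p^4\le2p-n^{-2/5}.
$$

For large $n$ we have $Cn^{-1/2}\log n\le n^{-2/5}$, and hence $\mathbb P(D_n>\lambda)\le2p$.

*Case 2: $p<n^{-1/10}$.* Set $\lambda':=\lambda-1/(25n)$. For large $n$ we have $\sqrt n\lambda'\ge1/2$ and $\lambda'\ge1/n$, so

$$
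2n\lambda^2=2n\lambda'^2+\frac{4\lambda'}{25}+\frac2{625n}\le2n\lambda'^2+\frac{\lambda'}5. \tag{11}
$$

In particular, $e^{-2n\lambda'^2}\le e^{1/5}p\le n^{-1/20}$ for large $n$. Lemma 4.3(b) then gives, again for large $n$,

$$
n\beta_n(\lambda')\le C_1\bigl(n^{-1/40}\log n+n^{-1}\bigr)\le\frac1{25}.
$$

Thus $\lambda'+\beta_n(\lambda')\le\lambda$. By (5), Lemma 4.4, and (11),

$$
\mathbb P(D_n>\lambda)\le2\,\mathbb P(D_n^+>\lambda')\le2\exp(-2n\lambda'^2-\lambda'/5)\le2p.
$$

None of the thresholds on $n$ depends on $\lambda$ or on $F_1,\dots,F_n$. We take $n_0$ to be the largest of them. ∎

### B.5 Proof of Proposition 4.1

*(a)* At $\lambda=3/(4n)$, the windows in (3) are $[(k-\frac34)/n,(k-\frac14)/n]$. They have positive length, so $\mathbb P(D_n^0\le\lambda)>0$. Their union has measure $1/2$. Let $X_1$ be uniform on its complement in $[0,1]$, with density $f_1\le2\le n$. Give every other observation the density $(n-f_1)/(n-1)$. Then $\bar F$ is uniform and $X_1$ lies in no window, so $D_n>\lambda$ almost surely.

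*(b)* Let $X_i$ be uniform on $((i-1)/n,i/n)$. Then $\bar F$ is uniform, and the one-sided supremum equals $\max_i(i/n-X_i)$. It exceeds $1/(2n)$ with probability $1-2^{-n}$. For $n\ge3$,

$$
e^{-2n\lambda^2}=e^{-1/(2n)}\le1-\frac1{2n+1}<1-2^{-n}.\qquad∎
$$

### B.6 Proof of Proposition 4.2

Divide $(0,1]$ into the cells $I_j:=((j-1)/n,j/n]$, indexed cyclically. For $u\in(0,1]^n$ and a cyclic arc $A$ of $|A|$ cells, let $N(A)$ count the points of $u$ in $A$. Define

$$
\rho(u):=\max_A\bigl(N(A)-|A|\bigr)\in\{0,\dots,n-1\}.
$$

Then $\rho(u)/n$ is the range of the centered empirical CDF of $u$ on the grid $\{0,1/n,\dots,1\}$. By monotonicity of the empirical CDF, passing from the grid to $[0,1]$ changes the maximum and the minimum by at most $1/n$ each. Hence

$$
R_n\le\frac{\rho(V)+2}n,\qquad\frac{\rho(U)}n\le R_n^0. \tag{12}
$$

Fix $r\in\{0,\dots,n-1\}$. We claim that $K:=\{\rho\le r\}$ is the matching event with windows $W_k:=I_k\cup\dots\cup I_{k+r}$. A point in $I_j$ belongs to the windows numbered $j-r,\dots,j$. The points in an arc $A$ therefore meet at most $|A|+r$ windows, so the existence of a matching implies $\rho\le r$.

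Conversely, suppose that $\rho\le r$. Consider any subset of the points, and let $\Gamma$ be the set of indices of the windows they meet. If $|\Gamma|=n$, Hall's condition holds for this subset. Otherwise, split $\Gamma$ into maximal cyclic runs. The windows of each point lie within one run. The points belonging to a run of length $\ell$ lie in an arc of $\ell-r$ cells, so there are at most $\ell$ of them. Hall's condition again holds, which proves the claim.

The event $K$ is symmetric, depends only on the cells containing the points, and is invariant under rotation by $1/n$. Thus each $U_j$ remains uniform conditionally on $U\in K$. For $w\in\mathcal W$, Jensen's inequality gives

$$
\int_K\prod_jw(u_j)\,du\ge\mathbb P(U\in K)\exp\Bigl(n\int_0^1\log w\Bigr)=\mathbb P(U\in K).
$$

By Lemma 4.2, $\mathbb P(\rho(V)\le r)\ge\mathbb P(\rho(U)\le r)$ for every $r$. Together with (12), this proves the proposition. ∎
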